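# The rank of exact positive semidefinite penalties for quadratically constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite penalty method of Gu, Du and Yuan adds a term $P\cdot(X-xx^{\mathrm T})$ to the semidefinite relaxation of a quadratically constrained quadratic program. We ask how small the rank of $P$ can be if this term is to close the relaxation gap. We study strictly feasible problems with $m$ ellipsoid constraints in $n$ variables. For $m\leqslant 2$, rank two closes the gap in the limit of large weight, and at a finite weight under quadratic growth. Our main result is that for every $m\geqslant3$ no bound independent of $n$ exists. For each $n\geqslant m^2$ there is a nonempty open set of instances on which every penalty of rank at most $c_m n^{(m-2)/(m-1)}$ leaves a gap, however large its entries are. Here $c_m>0$ depends only on $m$. Three constraints can therefore force a rank of order at least $\sqrt n$. We deduce lower bounds for the number of penalty updates, when the subproblems are solved globally at extreme points, and for branching on a fixed family of linear forms.

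*Keywords:* quadratically constrained quadratic programming; semidefinite relaxation; exact penalty; penalty rank.

## 1. Introduction

We study the quadratically constrained quadratic programming (QCQP) problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x)=x^{\mathrm T}Q_0x+2g_0^{\mathrm T}x\\
\text{s.t.}\quad & c_i(x)=x^{\mathrm T}Q_ix+2g_i^{\mathrm T}x+\gamma_i\leqslant0,\quad i=1,\dots,m,
\end{aligned}\tag{1.1}
$$

where $Q_0$ is any symmetric matrix, $Q_1,\dots,Q_m$ are positive definite, and some point satisfies all the constraints strictly. These assumptions hold throughout. The case $m=1$ is the trust region subproblem, and $m=2$ is the Celis–Dennis–Tapia (CDT) problem.

Write the matrix variable of the semidefinite relaxation (SDR) as $X=xx^{\mathrm T}+Z$. For a penalty matrix $P\succeq0$, Gu, Du & Yuan (2021) introduced the problem

$$
\begin{aligned}
\min_{x,\,Z\succeq 0}\quad & f(x)+Q_0\cdot Z+P\cdot Z\\
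\text{s.t.}\quad & c_i(x)+Q_i\cdot Z\leqslant0,\quad i=1,\dots,m.
\end{aligned}\tag{1.2}
$$

Their exactness theorem concerns matrices $P$ that are large in every direction. Their algorithm, however, starts at $P^0=0$ and sets $P^{k+1}=P^k+\mu Z^k$, so it penalizes only the directions in which it has seen a violation. Moreover, in the variables $(x,X)$ the only nonconvex term of (1.2) is $-x^{\mathrm T}Px$, so the rank of $P$ is the number of nonconvex directions. This suggests a question:

*Can the gap always be closed by a penalty whose rank is bounded in terms of the number of constraints?*

### 1.1 *Related works*

Several known facts point towards a positive answer. SDR is exact for $m=1$ (Rendl & Wolkowicz, 1997). For general $m$ it has a solution with $\operatorname{rank}Z\leqslant\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998). At a minimizer with independent active gradients, the Hessian of the Lagrangian has at most $m$ negative eigenvalues. For global minimizers with two constraints, Yuan (1990) and Peng & Yuan (1997) reduced this number to one. For fixed $m$, problem (1.1) can be solved to any prescribed accuracy in polynomial time (Bienstock, 2016).

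The gap of the CDT problem was characterized by Ai & Zhang (2009). Ways of narrowing it are given by Yuan *et al.* (2017) and Burer & Anstreicher (2026). Conditions for exactness with $P=0$ are surveyed by Kılınç-Karzan & Wang (2021).

Scalar and diagonal penalties are studied by Madani *et al.* (2020) and Huo & Gu (2024), respectively. Saxena *et al.* (2010) enforce $v^{\mathrm T}Zv\leqslant0$ along selected directions $v$ by disjunctions. Luo *et al.* (2019) branch along the negative eigenvectors of the objective. We know of no earlier lower bound, for a fixed number of constraints, that makes the number of necessary directions grow with $n$.

Our construction uses the fact that a circle of multipliers can certify the infeasibility of three quadratic inequalities when no single multiplier does. This idea belongs to the topological theory of Agrachev & Lerario (2012) and Blekherman & Dunbar (2024). We need only an elementary example, which we verify directly.

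### 1.2 *Our contribution*

We show that the answer is positive exactly when $m\leqslant2$. The main result, Theorem 3.5, gives for every $m\geqslant3$ an open set of instances that need rank greater than $c_mn^{(m-2)/(m-1)}$. Since the set is open, no nondegeneracy assumption that holds for a dense set of data can restore a bound. To locate the threshold we also include the case $m=2$, which is a short consequence of Yuan's lemma.

### 1.3 *Organization*

Section 2 defines the penalty rank and treats two constraints. Section 3 proves the lower bound. Section 4 applies it to the penalty update and to branching, and Section 5 states what remains open.

## 2. Penalty problem

### 2.1 *Notation*

Let $F$ and $f^\star$ be the feasible set and optimal value of (1.1). Let $G$ be the feasible set of (1.2), which is compact. For a quadratic function $h$ with Hessian $2Q$, write $\hat h(x,Z)=h(x)+Q\cdot Z$. Put

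$$
\mathscr L(x,Z,P)=\hat f(x,Z)+P\cdot Z,\qquad z(P)=\min_{(x,Z)\in G}\mathscr L(x,Z,P).
$$

We call $P\succeq0$ *exact* if $z(P)=f^\star$. The *penalty rank* of (1.1) is the least $r$ such that

$$
\sup\{z(P)\mid P\succeq0,\ \operatorname{rank}P\leqslant r\}=f^\star .
$$

Every exact penalty has at least this rank. Exact penalties always exist, by the following observation.

**Lemma 2.1** We have $z(P)\leqslant f^\star$ for all $P$, with equality if $Q_0+P\succeq0$.

*Proof.* Taking $Z=0$ gives the inequality. If $(x,Z)\in G$, then $Q_i\cdot Z\geqslant0$ for $i\geqslant1$, so $x\in F$. Hence $\mathscr L(x,Z,P)\geqslant f(x)\geqslant f^\star$ when $Q_0+P\succeq0$. □

### 2.2 *Exact penalty for two constraints*

In this subsection $m=2$ and $x^\star$ is a global minimizer. Let

$$
T=\{d\mid \nabla c_1(x^\star)^{\mathrm T}d=\nabla c_2(x^\star)^{\mathrm T}d=0\},
$$

and let $\Pi$ be the orthogonal projector onto $T^\perp$, so that $\operatorname{rank}\Pi\leqslant2$.

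**Lemma 2.2** (Yuan, 1990) If two quadratic forms on a real vector space are nowhere both negative, then some convex combination of them is positive semidefinite.

**Lemma 2.3** For each $x\in\mathbb R^n$ there is $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ in the unit simplex $\Delta$ such that $\sum_i\alpha_iQ_i$ is positive semidefinite on $T$ and

$$
\alpha_0(f(x)-f^\star)+\alpha_1c_1(x)+\alpha_2c_2(x)\geqslant0 .
$$

*Proof.* Let $q:\mathbb R^{n+1}\to\mathbb R^3$ be the homogeneous quadratic map with $q(1,x)=(f(x)-f^\star,c_1(x),c_2(x))$, and let $q(\cdot,\cdot)$ be its symmetric bilinear map. No vector $w$ has $q(w)<0$ componentwise. This follows from optimality if the first coordinate of $w$ is nonzero, and from $Q_1\succ0$ otherwise.

Put $u=(1,x^\star)$, $a=(1,x)$ and $h=q(u,a)$. Then $q(u)\leqslant0$. The Karush–Kuhn–Tucker conditions hold at $x^\star$ by strict feasibility, so $q(u,(0,d))=0$ for $d\in T$.

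One component of $h$ is $c_1(x^\star)+\frac12\nabla c_1(x^\star)^{\mathrm T}(x-x^\star)$. This affine function of $x$ is not identically zero, since the convex function $c_1$ takes negative values. By density and compactness of $\Delta$, we may assume $h\ne0$. The set $\Lambda=\{\alpha\in\Delta\mid\alpha^{\mathrm T}h=0\}$ is then empty, a point or a segment.

It suffices to find $\alpha\in\Lambda$ with $\alpha^{\mathrm T}q\geqslant0$ on $\mathbb Ra+(\{0\}\times T)$. Suppose there is none. By Lemma 2.2, applied to the endpoints of $\Lambda$, some $w=sa+(0,d)$ with $d\in T$ satisfies $\alpha^{\mathrm T}q(w)<0$ for all $\alpha\in\Lambda$. If $\Lambda$ is empty, take $w=a$. By continuity we may assume $s\ne0$.

The line $q(w)+\mathbb Rh$ meets the open negative orthant, because a separating vector would give $\alpha\in\Lambda$ with $\alpha^{\mathrm T}q(w)\geqslant0$. Hence, for a suitable $t$,

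$$
q(w+tu)=q(w)+2ts\,h+t^2q(u)<0,
$$

which is impossible. □

**Theorem 2.4** If $m=2$, then $z(\rho\Pi)\geqslant f^\star-O(1/\rho)$ as $\rho\to\infty$, so the penalty rank is at most two. Suppose in addition that $f(x)\geqslant f^\star+\epsilon\|x-x^\star\|^2$ on $F$ for some $\epsilon>0$. Then, for all large $\rho$, the pair $(x^\star,0)$ is the unique minimizer of (1.2) with $P=\rho\Pi$.

*Proof.* Take $\epsilon=0$ for the first statement. In both cases $x^\star$ minimizes $f_\epsilon(x)=f(x)-\epsilon\|x-x^\star\|^2$ on $F$. Let $(x,Z)\in G$ with $Z\ne0$, and apply Lemma 2.3 to $f_\epsilon$. The matrix $M=\alpha_0(Q_0-\epsilon I)+\alpha_1Q_1+\alpha_2Q_2$ is positive semidefinite on $T$, and $c_i(x)\leqslant-Q_i\cdot Z$ gives

$$
\alpha_0\big(\hat f_\epsilon(x,Z)-f^\star\big)\geqslant M\cdot Z .
$$

If $\alpha_0$ is below a positive threshold depending only on the data and $\epsilon$, then $M\succ0$. This forces $\alpha_0>0$ and $\hat f_\epsilon(x,Z)>f^\star$.

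Otherwise $\|M/\alpha_0\|\leqslant\beta$ for a constant $\beta$. For $d=d_1+d_2$ with $d_1\in T$, $d_2\in T^\perp$, and for $\rho>\beta$,

$$
d^{\mathrm T}(M/\alpha_0+\rho\Pi)d\geqslant-2\beta\|d_1\|\|d_2\|+(\rho-\beta)\|d_2\|^2\geqslant-\frac{\beta^2}{\rho-\beta}\|d\|^2 .
$$

In either case

$$
\mathscr L(x,Z,\rho\Pi)\geqslant f^\star+\epsilon\|x-x^\star\|^2+\Big(\epsilon-\frac{\beta^2}{\rho-\beta}\Big)\operatorname{tr}Z .
$$

This also holds when $Z=0$. Both statements follow, since $\operatorname{tr}Z$ is bounded on $G$. □

## 3. Three or more constraints

Fix integers $m\geqslant3$ and $R\geqslant1$. Put $p=m-2$ and $[R]=\{1,\dots,R\}$.

We first build a block with two equality constraints, together with subspaces $E_1,\dots,E_p$. Each $E_l$ is harmless, but their sum contains a direction of negative curvature. We then take $R^p$ copies of the block and use $p$ further constraints to make all but one copy expensive, except along these subspaces. A penalty of low rank can be evaded by spreading a small correction over many copies. Finally we convert the equations into ellipsoids.

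### 3.1 *One block*

A block variable is $\xi=(\xi_1,\xi_2,\xi_3,a,b)\in\mathbb R^N$, where $a\in\mathbb R^R$, $b\in\mathbb R^{R\times p}$ and $N=3+(p+1)R$. All norms in this section are Euclidean. Define

$$
w=\Big(\xi_1,\ \frac{5+3\xi_2}{4}\Big),\qquad v=\Big(\frac{3+5\xi_2}{4},\ \xi_3\Big),
$$

$$
\phi(\xi)=-\|w\|^2+16\|v\|^2+\sum_{t=1}^R\sqrt{1+t^2}\,a_t^2+4\|b\|^2,\qquad
\psi(\xi)=2w_1w_2-30v_1v_2-\sum_{t=1}^Rt\,a_t^2 .
$$

Note that $\psi(0)=0$ and $\|\xi\|^2-1=w_1^2-w_2^2+\|v\|^2+\|a\|^2+\|b\|^2$.

For $\lambda=(\tau,\sigma)$ on the unit circle $S$, put $\Phi_\lambda(\xi)=\phi(\xi)+\tau(\|\xi\|^2-1)+\sigma\psi(\xi)$. Then

$$
\begin{aligned}
\Phi_\lambda(\xi)={}&\big[\tau(w_1^2-w_2^2)+2\sigma w_1w_2-\|w\|^2\big]+\big[(16+\tau)\|v\|^2-30\sigma v_1v_2\big]\\
&+\sum_t\ell_t(\lambda)a_t^2+(4+\tau)\|b\|^2,
\end{aligned}\tag{3.1}
$$

where $\ell_t(\lambda)=\sqrt{1+t^2}+\tau-t\sigma$. The function $\ell_t$ is nonnegative on $S$ and vanishes only at

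$$
\lambda_t=(\tau_t,\sigma_t)=(-1,t)/\sqrt{1+t^2}.
$$

Let $H_\lambda$ be the homogeneous quadratic part of $\Phi_\lambda$. Let $\mathbf a_t$ and $\mathbf b_{tl}$ be the unit vectors of the coordinates $a_t$ and $b_{tl}$, and let $\mathbf c=(1,0,\frac19,0,0)$. Along $\theta\mathbf c$ we have $w=(\theta,\frac54)$ and $v=(\frac34,\frac\theta9)$. The two terms of (3.1) linear in $\theta$ are $\frac52\sigma\theta$ and $-\frac52\sigma\theta$, and they cancel. Thus, for $\xi=\theta\mathbf c+\sum a_t\mathbf a_t+\sum b_{tl}\mathbf b_{tl}$,

$$
\Phi_\lambda(\xi)-\Phi_\lambda(0)=H_\lambda(\xi)=\frac{82\tau-65}{81}\,\theta^2+\sum_t\ell_t(\lambda)a_t^2+(4+\tau)\|b\|^2 .\tag{3.2}
$$

The coefficient of $\theta^2$ exceeds $-2$ on $S$, and it is less than $-\frac34$ at every $\lambda_t$.

The points $\lambda_t$ are distinct. So there is $\delta_0>0$ such that, for each $\lambda\in S$, at most one index $t$ has $\ell_t(\lambda)<\delta_0$. Set $\gamma=\sqrt{\delta_0/(6R)}$ and

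$$
\mathbf k_t=\mathbf a_t+\gamma\Big(\mathbf c+\sum_{l=1}^p\mathbf b_{tl}\Big),\qquad
E_l=\operatorname{span}\{\mathbf k_t,\ \mathbf b_{tl'}\mid t\in[R],\ l'\ne l\}.
$$

Each $E_l$ has dimension $pR$.

**Lemma 3.1**

(i) For every $\xi\in\mathbb R^N$ there is $\lambda\in S$ with $\Phi_\lambda(\xi)\geqslant0$.

(ii) For every $\lambda\in S$, every $l$ and every $\xi\in E_l$, we have $\Phi_\lambda(\xi)\geqslant\Phi_\lambda(0)$.

*Proof.* The vector $(w_1^2-w_2^2,2w_1w_2)$ has length $\|w\|^2$, so the first bracket in (3.1) vanishes for some $\lambda\in S$. The other terms are nonnegative on $S$. This proves (i).

A vector of $E_l$ has $\theta=\gamma\sum_ta_t$ and $b_{tl}=\gamma a_t$ for all $t$. By (3.2),

$$
\Phi_\lambda(\xi)-\Phi_\lambda(0)\geqslant\sum_t\ell_t(\lambda)a_t^2+\gamma^2\Big(3\|a\|^2-2\Big(\sum_ta_t\Big)^2\Big).
$$

Choose $t_0$ such that $\ell_t(\lambda)\geqslant\delta_0$ for $t\ne t_0$. Since $(\sum_ta_t)^2\leqslant\frac32a_{t_0}^2+3R\sum_{t\ne t_0}a_t^2$, the right side is at least $(\delta_0-6R\gamma^2)\sum_{t\ne t_0}a_t^2=0$. □

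### 3.2 *Coupling the blocks*

Let $K>0$ be a parameter, to be chosen later. The variable $x$ now consists of

$$
\xi^j\in\mathbb R^N,\qquad\eta^{jl}\in E_l,\qquad y\in\mathbb R^p\qquad(j\in[R]^p,\ l=1,\dots,p).
$$

Using orthonormal bases of the $E_l$, we identify this space with $\mathbb R^{n_0}$. Its dimension satisfies

$$
n_0=R^p\big(3+(p^2+p+1)R\big)+p<m^2R^{m-1}.\tag{3.3}
$$

With $\omega^{jl}=Kj_l\,\xi^j+\eta^{jl}$, define the quadratic functions

$$
h_1=\sum_j\|\xi^j\|^2-1,\qquad h_2=\sum_j\psi(\xi^j),\qquad h_{2+l}=\sum_j(\xi^j)^{\mathrm T}\omega^{jl}-y_l\quad(l=1,\dots,p),
$$

$$
h_0=\phi(0)+\sum_j\big(\phi(\xi^j)-\phi(0)\big)+\sum_{j,l}\|\omega^{jl}\|^2-\|y\|^2-h_1 .
$$

Expanding the squares gives, for every $\lambda\in S$,

$$
\begin{aligned}
&h_0+(1+\tau+\|y\|^2)h_1+\sigma h_2-2\sum_ly_lh_{2+l}\\
&\qquad=\Phi_\lambda(0)+\sum_j\big(\Phi_\lambda(\xi^j)-\Phi_\lambda(0)\big)+\sum_{j,l}\|\omega^{jl}-y_l\xi^j\|^2 .
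\end{aligned}\tag{3.4}
$$

**Lemma 3.2** There is a constant $C$, independent of $K$, such that every $x$ with $h_1\leqslant1$ and $h_2=\dots=h_m=0$ satisfies

$$
h_0\geqslant-C/K^2-(2+\|y\|^2)\max\{h_1,0\}.
$$

*Proof.* Every $\xi^j$ lies in the ball of radius $\sqrt2$. Let $\beta$ be a common Lipschitz constant of the functions $\Phi_\lambda$, $\lambda\in S$, on this ball. Choose $\bar j\in[R]^p$ so that each $\bar j_l$ minimizes $|K\bar j_l-y_l|$. By Lemma 3.1(i), choose $\lambda$ with $\Phi_\lambda(\xi^{\bar j})\geqslant0$.

For $j\ne\bar j$, pick $l$ with $j_l\ne\bar j_l$. Then $|Kj_l-y_l|\geqslant K/2$. Put $\delta_j=\operatorname{dist}(\xi^j,E_l)$. Since $\eta^{jl}\in E_l$,

$$
\|\omega^{jl}-y_l\xi^j\|=\|(Kj_l-y_l)\xi^j+\eta^{jl}\|\geqslant K\delta_j/2 .
$$

Lemma 3.1(ii), applied to the projection of $\xi^j$ onto $E_l$, gives $\Phi_\lambda(\xi^j)-\Phi_\lambda(0)\geqslant-\beta\delta_j$. Block $j$ therefore contributes at least

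$$
K^2\delta_j^2/4-\beta\delta_j\geqslant-\beta^2/K^2
$$

to the right side of (3.4). The terms of block $\bar j$, together with $\Phi_\lambda(0)$, have a nonnegative sum. Since $0\leqslant1+\tau\leqslant2$, the claim holds with $C=R^p\beta^2$. □

### 3.3 *Evading a penalty of low rank*

Let $\zeta=(\zeta^j)_{j\in[R]^p}$ be a family of vectors in $\mathbb R^N$. For $\bar j\in[R]^p$, let $D_{\bar j}\zeta$ be the vector with components

$$
\xi^j=\zeta^j,\qquad\eta^{jl}=K(\bar j_l-j_l)\zeta^j,\qquad y=0 .
$$

This vector has $\omega^{jl}=K\bar j_l\zeta^j$ for all $j$ and $l$. It belongs to $\mathbb R^{n_0}$ provided that $\zeta^j\in E_l$ whenever $j_l\ne\bar j_l$. In that case we call $\zeta$ *admissible for* $\bar j$.

**Lemma 3.3** Let $V\subset\mathbb R^{n_0}$ be a subspace of dimension $r\leqslant R^p/(33m^3)$. There are $\bar j\in[R]^p$, $\bar t\in[R]$ and a family $\zeta$, admissible for $\bar j$, such that

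$$
D_{\bar j}\zeta\perp V,\qquad\sum_jH_{\lambda_{\bar t}}(\zeta^j)\leqslant-\gamma^2/2 .
$$

Moreover, $\sum_j\|\zeta^j\|^2$ is bounded independently of $K$ and $V$.

*Proof.* Regard $V$ as a subspace of the larger space in which each $\eta^{jl}$ ranges over $\mathbb R^N$. The map $D_{\bar j}$ is affine in $\bar j$. Hence the space

$$
\mathscr N=\{\zeta\mid D_{\bar j}\zeta\perp V\text{ for all }\bar j\}
$$

has codimension at most $(p+1)r$.

Call the pairs $(j,t)\in[R]^p\times[R]$ *sites*. A *slice of type* $0$ is the set of sites with a given value of $t$. A *slice of type* $l\geqslant1$ is the set of sites with a given value of $j_l$. There are $(p+1)R$ slices, and each site lies in one slice of each type.

To a real array $u=(u_{jt})$ supported on a slice of type $l$, associate the family

$$
\zeta_0(u)^j=\sum_tu_{jt}\mathbf k_t\quad(l=0),\qquad\quad\zeta_l(u)^j=\sum_tu_{jt}\mathbf b_{tl}\quad(l\geqslant1).
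$$

If the slice contains $(\bar j,\bar t)$, this family is admissible for $\bar j$. For type $0$, this holds because $\mathbf k_t$ lies in every $E_{l'}$. For type $l\geqslant1$, it holds because $\mathbf b_{tl}\in E_{l'}$ for $l'\ne l$, while $\zeta_l(u)^j=0$ unless $j_l=\bar j_l$.

For each slice, the arrays on it whose associated family lies in $\mathscr N$ form a subspace of codimension at most $(p+1)r$. Let $\Gamma$ be the orthogonal projector onto this subspace. The numbers $1-\Gamma_{\pi\pi}$, known in regression as leverage scores, are nonnegative. Their sum over the sites $\pi$ of the slice is at most $(p+1)r$.

Sum over all slices and average over the $R^{p+1}$ sites. We obtain a site $\pi=(\bar j,\bar t)$ such that the projectors $\Gamma^0,\dots,\Gamma^p$ of the slices through it satisfy

$$
\sum_{l=0}^p(1-\Gamma^l_{\pi\pi})\leqslant\frac{(p+1)^2r}{R^p}\leqslant\frac1{33p}.
$$

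Let $e_\pi$ be the unit array at $\pi$, and put $u^l=\Gamma^le_\pi/\Gamma^l_{\pi\pi}$. Then $u^l_\pi=1$ and $\|u^l-e_\pi\|^2=(1-\Gamma^l_{\pi\pi})/\Gamma^l_{\pi\pi}$. Therefore

$$
\sum_{l=0}^p\|u^l-e_\pi\|^2\leqslant\frac1{32p},\qquad\sum_{l=1}^p\|u^0-u^l\|^2\leqslant\frac1{16}.\tag{3.5}
$$

Define $\zeta=\zeta_0(u^0)-\gamma\sum_{l=1}^p\zeta_l(u^l)$. This family lies in $\mathscr N$ and is admissible for $\bar j$. By (3.5), its norm is bounded independently of $K$ and $V$.

In the coordinates of (3.2), the vector $\zeta^j$ has

$$
\theta=\gamma u^0_{j\bar t},\qquad a_t=0\ \ (t\ne\bar t),\qquad b_{tl}=\gamma(u^0-u^l)_{jt}.
$$

Since $\ell_{\bar t}(\lambda_{\bar t})=0$, $\tau_{\bar t}<0$ and $\|u^0\|\geqslant1$, we conclude that

$$
\sum_jH_{\lambda_{\bar t}}(\zeta^j)\leqslant\gamma^2\Big(-\frac34\|u^0\|^2+4\sum_{l=1}^p\|u^0-u^l\|^2\Big)\leqslant-\frac{\gamma^2}2 .\qquad\square
$$

Next we turn this direction into a feasible point of the relaxation.

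**Lemma 3.4** There is $\kappa>0$, independent of $K$, with the following property. For every subspace $V\subset\mathbb R^{n_0}$ of dimension at most $R^p/(33m^3)$, there are $x$ and $Z\succeq0$ such that $ZV=\{0\}$ and

$$
\hat h_0(x,Z)\leqslant-\kappa,\qquad\hat h_i(x,Z)=0\ \ (i=1,\dots,m),\qquad\|x\|^2+\operatorname{tr}Z\leqslant B:=1+2pK^2R^2 .
$$

*Proof.* Take $\bar j$, $\bar t$ and $\zeta$ from Lemma 3.3, and write

$$
\sum_jH_\lambda(\zeta^j)=\nu_0+\tau\nu_1+\sigma\nu_2 .
$$

Here $\nu_1=\sum_j\|\zeta^j\|^2>0$, while $\nu_0$ and $\nu_2$ are the sums of the quadratic parts of $\phi$ and $\psi$. Put $\nu=\sqrt{\nu_1^2+\nu_2^2}$. Lemma 3.3 gives $\nu_0-\nu\leqslant-\gamma^2/2$. It also gives $\nu\leqslant\bar\nu$ for a constant $\bar\nu$ independent of $K$ and $V$.

The complex number $-(\nu_1+\mathrm i\nu_2)$ has a square root with positive imaginary part. Rescaling that root, we find $s>0$ and $w_1\in\mathbb R$ with

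$$
\big(w_1+\tfrac45\mathrm i\big)^2=-s(\nu_1+\mathrm i\nu_2).
$$

In particular, $s\nu\geqslant16/25$. The point $\bar\xi=(w_1,-\frac35,0,0,0)$ has $w_2=\frac45$ and $v=0$. Hence

$$
\|\bar\xi\|^2-1=-s\nu_1,\qquad\psi(\bar\xi)=-s\nu_2,\qquad\phi(\bar\xi)=-s\nu .
$$

Let $x$ have $\xi^{\bar j}=\bar\xi$, $y=K\bar j$, and all other components zero. Let $Z=s\,dd^{\mathrm T}$ with $d=D_{\bar j}\zeta$. Then $ZV=\{0\}$ and $\hat h_1=\hat h_2=0$. Using $\|\bar\xi\|^2+s\nu_1=1$, we also get

$$
\hat h_{2+l}=K\bar j_l\big(\|\bar\xi\|^2+s\nu_1-1\big)=0,
$$

$$
\hat h_0=\phi(\bar\xi)+s\nu_0+K^2\|\bar j\|^2\big(\|\bar\xi\|^2+s\nu_1-1\big)=s(\nu_0-\nu)\leqslant-\frac{8\gamma^2}{25\bar\nu}=:-\kappa .
$$

The $\xi$ components contribute $1$ to $\|x\|^2+\operatorname{tr}Z$. The $y$ and $\eta$ components each contribute at most $pK^2R^2$. □

### 3.4 *Lower bound on the penalty rank*

**Theorem 3.5** Let $m\geqslant3$, $R\geqslant1$ and $n\geqslant m^2R^{m-1}$ be integers, and put $\bar r=R^{m-2}/(33m^3)$. There are $\epsilon_0>0$ and a nonempty open set of instances of (1.1) with the following property. For each such instance and every subspace $V\subset\mathbb R^n$ of dimension at most $\bar r$, some $(x,Z)\in G$ satisfies

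$$
ZV=\{0\},\qquad\hat f(x,Z)\leqslant f^\star-\epsilon_0 .
$$

In particular, $z(P)\leqslant f^\star-\epsilon_0$ for every $P\succeq0$ of rank at most $\bar r$.

*Proof.* We first make one constraint strictly convex. With the constants of Lemmas 3.2 and 3.4, fix $K$ such that $C/K^2\leqslant\kappa/8$. Then fix $\delta>0$ such that $\delta B\leqslant1$ and $(2+B)\delta B\leqslant\kappa/8$. By (3.3) we may add variables $x'\in\mathbb R^{n-n_0}$, where $n-n_0\geqslant1$. Define

$$
g=h_1+\delta(\|x\|^2-B)+\|x'\|^2 .
$$

The Hessian of $g$ is positive definite. On the set $\mathscr E=\{g=h_2=\dots=h_m=0\}$ we have $h_1\leqslant\delta B\leqslant1$, and $h_1>0$ implies $\|y\|^2<B$. Lemma 3.2 gives

$$
h_0\geqslant-\kappa/4\quad\text{on }\mathscr E.\tag{3.6}
$$

Given $V\subset\mathbb R^n$ of dimension at most $\bar r$, apply Lemma 3.4 to its projection onto the first $n_0$ coordinates. Extend $Z$ by zeros, and choose $x'$ with $\|x'\|^2=\delta(B-\|x\|^2-\operatorname{tr}Z)$. We call the resulting pair the *witness* for $V$. It satisfies

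$$
ZV=\{0\},\qquad\hat g=\hat h_2=\dots=\hat h_m=0,\qquad\hat h_0\leqslant-\kappa .\tag{3.7}
$$

All witnesses lie in one bounded set.

Next we replace the equations by ellipsoids. Choose $\epsilon>0$ so small that the $m$ functions

$$
\tilde c_1=g-\epsilon\sum_{i=2}^mh_i,\qquad\tilde c_i=g+\epsilon h_i\quad(i=2,\dots,m)
$$

have positive definite Hessians. Their sum is $mg$. On the compact set $\tilde F=\{\tilde c_1\leqslant0,\dots,\tilde c_m\leqslant0\}$ we therefore have $g\leqslant0$, with equality only on $\mathscr E$.

For large $\rho$, the function $f=h_0-\rho g$ satisfies $f>-\kappa/2$ on $\tilde F$. Otherwise, letting $\rho\to\infty$ and passing to a convergent subsequence would give a point of $\mathscr E$ with $h_0\leqslant-\kappa/2$, contrary to (3.6). Fix such a $\rho$. We keep the constant term of $f$, since it does not affect the gap.

The property that $f>-\kappa/2$ on the feasible set survives small perturbations of all the data. Indeed, the nearby feasible sets are uniformly bounded, and limits of their points are feasible. It therefore holds for the constraints $c_i=\tilde c_i-\delta'\leqslant0$ with some $\delta'>0$, and for all instances near this one.

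For this instance, (3.7) shows that every witness has $\hat c_i=-\delta'$ and $\hat f\leqslant-\kappa$. Since the witnesses are bounded, all nearby instances satisfy $\hat c_i<0$ and $\hat f\leqslant-3\kappa/4$ at every witness. These instances are strictly feasible, because $c_i\leqslant\hat c_i$. The claim follows with $\epsilon_0=\kappa/4$.

For the last statement, take $V$ to be the range of $P$, so that $P\cdot Z=0$. □

Taking $R=\lfloor(n/m^2)^{1/(m-1)}\rfloor$ and using Theorem 2.4 answers the question of Section 1.

**Corollary 3.6** The penalty rank of (1.1) has a bound independent of $n$ if and only if $m\leqslant2$. For $m\geqslant3$ and $n\geqslant m^2$, there is a nonempty open set of instances whose penalty rank exceeds

$$
c_m\,n^{(m-2)/(m-1)},\qquad c_m=\frac1{33\cdot2^{m-2}m^5}.
$$

With $R=2$ and $n=m^22^{m-1}$, Theorem 3.5 gives a penalty rank above $n/(66m^5)$. Thus fewer than $\log_2n$ constraints can force a rank within a polylogarithmic factor of $n$.

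## 4. Update of penalty and branching

Consider the update of Gu, Du & Yuan (2021) with arbitrary step sizes:

$$
P^0=0,\qquad P^{k+1}=P^k+\mu_kZ^k,\qquad\mu_k\geqslant0 .
$$

Suppose that $(x^k,Z^k)$ is a global minimizer of (1.2) with $P=P^k$. Suppose also that $Z^k$ is an extreme point of the set of optimal $Z$ for $x=x^k$. This can always be arranged, and it is automatic when that set is a single point.

**Corollary 4.1** Under these assumptions, on the instances of Theorem 3.5 we have $Z^k\ne0$ and $z(P^k)\leqslant f^\star-\epsilon_0$ for all $k\leqslant\bar r/\sqrt{2m}$.

*Proof.* We use the rank argument of Barvinok (1995) and Pataki (1998). Let $r_k=\operatorname{rank}Z^k$. If $r_k(r_k+1)/2>m$, some nonzero symmetric matrix $W$, with range inside that of $Z^k$, satisfies $Q_i\cdot W=0$ for $i=1,\dots,m$. For small $t$, both $Z^k\pm tW$ are feasible and hence optimal. This contradicts extremality.

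Thus $r_k\leqslant\sqrt{2m}$ and $\operatorname{rank}P^k\leqslant k\sqrt{2m}$, so Theorem 3.5 applies. Finally, $Z^k=0$ would give $z(P^k)=f(x^k)\geqslant f^\star$. □

For three constraints, the number of updates can therefore be of order at least $\sqrt n$, whatever the step sizes. The corollary does not apply to the variant that also adds a multiple of the identity.

The same instances limit branching on directions that are chosen in advance.

**Corollary 4.2** Take an instance of Theorem 3.5 and any matrix $U$ with $n$ rows and at most $\bar r$ columns. There is $u\in U^{\mathrm T}F$ such that SDR, strengthened by $U^{\mathrm T}x=u$ and $XU=xu^{\mathrm T}$, has value at most $f^\star-\epsilon_0$.

*Proof.* Apply Theorem 3.5 to the range of $U$, and set $u=U^{\mathrm T}x$ and $X=xx^{\mathrm T}+Z$. □

Even fixing these linear forms exactly, which is the limit of subdividing their ranges, does not close the gap.

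## 5. Conclusions

For strictly feasible problems with ellipsoid constraints, the number of directions that must be penalized is bounded independently of the dimension precisely when there are at most two constraints. With $m\geqslant3$ constraints it can be of order at least $n^{(m-2)/(m-1)}$. This happens even though the Hessian of the Lagrangian at a regular minimizer has at most $m$ negative eigenvalues, and the problem is solvable in polynomial time for fixed $m$.

We have not determined the exact growth rate. For $m\geqslant3$, the only general upper bound we know is $n$, from Lemma 2.1. The gap $\epsilon_0$ in Theorem 3.5 depends on the dimension, so the theorem does not exclude dimension-free bounds at a fixed accuracy. It also does not cover branching rules that choose different directions in different regions.
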